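# Sum-of-Squares Limits on the Exact Subgraph Alignment Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In subgraph alignment, one observes an Erdős–Rényi graph on $n$ vertices and an anonymized induced subgraph on $m$ of them, and must locate the subgraph. At constant edge density, exhaustive search succeeds once $m$ is a large multiple of $\log n$. We prove that the sum-of-squares hierarchy needs level $\Theta(\log n)$, and hence semidefinite programs of quasi-polynomial size, for every $m$ from that point up to $n^{1-\varepsilon}$. More generally, it fails below level $c\log^2(n/m)/\log n$, even with that many correct seeds, and it succeeds at level $C\log(n\log n/m)$. The same bounds hold for certifying that a random pattern is not an induced subgraph of an independent random graph. This establishes the sum-of-squares form of the planted random subgraph conjecture throughout its range.

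## I. Introduction

Subgraph alignment asks where a given pattern lies inside a larger network. Shiu, Cheng and Wang [1] study the case in which the network is an Erdős–Rényi graph with edge probability $p$ and the pattern is induced by $m$ random vertices. For constant $p$, they place the information-theoretic threshold at $m\approx 2\log n/h(p)$, where $h$ is the binary entropy. Their estimator is exhaustive search, and they ask whether an efficient algorithm exists.

The same model, with $p=1/2$, appears in cryptography. The *planted random subgraph conjecture* of Abram et al. [2] says that the pattern cannot be efficiently distinguished from an independent random graph when $m\le n^{1-\varepsilon}$. This predicts a much wider hard range than for a planted clique, which becomes easy at size $\sqrt n$.

We test the prediction against the sum-of-squares (SoS) hierarchy, which contains the standard spectral, linear and semidefinite relaxations. Lower bounds for planted clique do not settle the matter. Giving each pattern vertex its own block of $n/m$ candidates produces a clique instance with independent edges, but that instance is easy when $m\gg\sqrt n$. Without blocks, every pair of pattern vertices is constrained by the same adjacency matrix.

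Our contributions are as follows.

1. ***Tight limits.*** The SoS level needed for set recovery, permutation recovery and refutation is $\Theta(\log n)$ whenever $C\log n\le m\le n^{1-\varepsilon}$.
2. ***Exact constraints and seeds.*** The converse holds with every constraint enforced exactly. It survives the disclosure of $\Omega(\log n)$ correct pairs in the same range.
3. ***Proof techniques.*** We treat collisions between the factors of a moment matrix by recording the colliding labels in an enlarged vector. This vector satisfies one approximate linear equation, which replaces the recursive factorization and intersection tradeoff lemma used for planted clique.

### A. Related Work

The closest result is due to Bogdanov, Jones, Rosen and Zadik [3]. They show that polynomial tests of degree $o((\log n/\log\log n)^2)$ fail for $m\le n^{1-\varepsilon}$, also with leaked vertices. Earlier low-degree bounds stopped at $n^{1/2-\varepsilon}$ [2], [4]. Such bounds do not by themselves give feasible points of a semidefinite program. Other related work includes containment thresholds for independent random graphs [5], low-degree bounds for correlated graphs of equal size [6], and SoS bounds for specially constructed isomorphism instances [7].

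Our converse builds on the planted clique lower bound of Barak et al. [8]. We take from it pseudo-calibration, ribbons, and factorization at minimum vertex separators; see [9] for a general treatment. Our trace estimate follows Ahn, Medarametla and Potechin [10]. Pang [11] enforced the clique-size constraint exactly, losing a factor $\log\log n$ in the degree. Ghosh et al. [12] corrected approximately satisfied constraints by a small perturbation, as we also do. Our achievability proof adapts the conditioning argument of Feige and Krauthgamer [13].

### B. Overview of the Paper

Section II defines the model and the relaxation. Section III states the results, Section IV proves them, and Section V lists open questions. Three lemmas are proved in the appendices.

### C. Notation

We fix $p\in(0,1/2]$; taking complements covers $p>1/2$. Constants may depend on $p$, logarithms are natural, and $n$ is sufficiently large. Put
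$$q=n/m,\qquad (n)_v=n(n-1)\cdots(n-v+1).$$
We identify a graph with its adjacency matrix. Write $\bar G_{ab}=(G_{ab}-p)/\sqrt{p(1-p)}$ for $a\ne b$, and $\bar G_{aa}=0$. We use the standard bound $\|\bar G\|=O(\sqrt n)$, which holds with probability at least $1-e^{-n}$.

## II. Problem Formulation

### A. Erdős–Rényi Subgraph Pair Model

In the model $\mathcal G(n,m,p)$ of [1], draw $G\sim\mathrm{ER}(n,p)$, a uniform $m$-set $\mathcal S\subseteq[n]$, and a uniform bijection $\pi:\mathcal S\to[m]$. The pattern $H$ is $G[\mathcal S]$ relabeled by $\pi$. In the *null model* $\mathcal G_0(n,m,p)$, the graphs $G\sim\mathrm{ER}(n,p)$ and $H\sim\mathrm{ER}(m,p)$ are independent.

A *site* is a pair $(i,a)\in[m]\times[n]$, with *row* $i$ and *column* $a$. Rows and columns are called *lines*, and $\ell(S)$ is the set of lines used by a set $S$ of sites. A *matching* is a set of sites no two of which share a line. A set of sites is *valid* if it is a matching and $H_{ij}=G_{ab}$ for any two of its sites $(i,a),(j,b)$.

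The induced embeddings of $H$ in $G$ are exactly the solutions of
$$x_u^2=x_u,\qquad x_ux_{u'}=0\quad(\{u,u'\}\text{ invalid}),\qquad \sum_a x_{(i,a)}=1\quad(i\in[m]).\tag{1}$$
Write $x_S=\prod_{u\in S}x_u$.

### B. Recovery Criterion

A *level-$k$ solution* is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $2k$ such that:

- $\tilde{\mathbb E}1=1$;
- $\tilde{\mathbb E}g^2\ge0$ whenever $\deg g\le k$;
- $\tilde{\mathbb E}[fg]=0$ for each equation $f=0$ of (1), whenever $\deg(fg)\le2k$.

These solutions form the feasible set of a semidefinite program of size $n^{\Theta(k)}$.

**Criterion 1.** Level $k$ achieves *exact set recovery* if, with high probability (w.h.p.), every level-$k$ solution has $\sum_i\tilde{\mathbb E}x_{(i,a)}=\mathbf 1\{a\in\mathcal S\}$ for all $a$.

**Criterion 2.** Level $k$ achieves *exact permutation recovery* if w.h.p. every level-$k$ solution has $\tilde{\mathbb E}x_{(i,a)}=\mathbf 1\{a=\pi^{-1}(i)\}$ for all $i,a$.

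**Criterion 3.** Level $k$ achieves *refutation* if w.h.p. the null model has no level-$k$ solution.

## III. Main Results

There are constants $c,C>0$, depending only on $p$, for which the following hold.

**Theorem 1 (Achievability).** *If $m\ge C\log n$ and $k\ge C\log(n\log n/m)$, then level $k$ achieves exact permutation recovery.*

**Theorem 2 (Converse for Refutation).** *Let $(G,H)\sim\mathcal G_0(n,m,p)$ and*
$$1\le k\le c\,\frac{\log^2(n/m)}{\log n}.\tag{2}$$
*With probability at least $1-n^{-20k}$, there is a level-$k$ solution with $\tilde{\mathbb E}x_S>0$ for every valid $S$ of size at most $k$.*

**Theorem 3 (Converse for Recovery).** *Let $(G,H)\sim\mathcal G(n,m,p)$, and assume (2) with $c/4$ in place of $c$. Fix a possibly empty set $L\subseteq[m]$ of at most $k$ seeds. W.h.p. there is a level-$k$ solution with*
$$\tilde{\mathbb E}x_{(i,\pi^{-1}(i))}=1\quad(i\in L),\qquad \tilde{\mathbb E}x_{(i,a)}=0\quad\bigl(i\in[m],\ a\in\mathcal S\setminus\pi^{-1}(L)\bigr).$$

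Thus the relaxation accepts a solution that agrees with the seeds and misses every other vertex of the true subgraph.

**Theorem 4 (Achievability–Converse Pair).** *Fix $\varepsilon>0$ and let $2C\log n\le m\le n^{1-\varepsilon}$. For each of Criteria 1–3, the least level that achieves it is $\Theta(\log n)$.*

**Remark.** By (2), every constant level fails already for $m\le n\,e^{-\omega(\sqrt{\log n})}$. These converses use no hardness assumption. They concern the SoS hierarchy and do not rule out every efficient algorithm.

## IV. Proof of Main Theorems

### A. Proof of Achievability Theorem

Identify $i\in[m]$ with $\pi^{-1}(i)$, and call $(i,a)$ *false* if $i\ne a$. It suffices to show that $\tilde{\mathbb E}x_u=0$ for every false site $u$.

By a Chernoff bound, w.h.p. each false site $u=(i,a)$ has a set $R$ of at least $pm/2$ rows $j\notin\{i,a\}$ with $G_{ij}\ne G_{aj}$. For these rows, $\{u,(j,j)\}$ is invalid.

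Suppose that $\tilde{\mathbb E}x_u>0$, and let $s\le\min\{k-2,pm/2\}$. Applying the row constraints for $s-1$ rows of $R$ gives a valid set $B\ni u$ of $s$ false sites with $\tilde{\mathbb E}x_B>0$. We derive a contradiction in two cases.

*(Case i) $m\le n^{2/3}$.* Take $s=3t$, where $t$ is a large multiple of $\log n$. Each site of $B$ shares a vertex of $G$ with at most two others. So $B$ contains $t$ sites on $2t$ distinct vertices. The expected number of valid sets of this kind is at most $n^{2t}(1-p)^{\binom t2}=o(1)$.

*(Case ii) $m>n^{2/3}$.* Take the least $s$ with $(1-p)^s\le q^{-2}\log^{-8}n$, and put $\Delta=2n(1-p)^s$. W.h.p., for any $s$ vertices, at most $\Delta$ other vertices have any prescribed adjacency pattern to them.

Let $Z$ be the set of at most $2s$ vertices involved in $B$. Partition $[n]\setminus Z$ into $(V_1,V_2)$ according to one binary digit. Let $\mathcal C$ consist of the sites $u'\in(\mathcal S\cap V_1)\times V_2$ for which $B\cup\{u'\}$ is valid. Each line contains at most $\Delta$ sites of $\mathcal C$. Define a matrix on $\mathcal C$ by
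$$M_{(j,b),(j',b')}=\bar G_{jj'}\bar G_{bb'}.$$

Condition on all edges not inside $V_2$. Then $M=\sum_{b<b'}\bar G_{bb'}Y_{bb'}$ with fixed symmetric matrices $Y_{bb'}$. If $\Pi_b$ projects onto the rows $j$ with $(j,b)\in\mathcal C$, then $\sum Y_{bb'}^2$ is block diagonal, with blocks
$$\Pi_b\bar G\Bigl(\sum_{b'\ne b}\Pi_{b'}\Bigr)\bar G\Pi_b .$$
Its norm is at most $\Delta\|\bar G[V_1]\|^2=O(\Delta n)$.

The matrix Hoeffding inequality [14] states that independent centered symmetric $d\times d$ matrices with $X_j^2\preceq A_j^2$ satisfy
$$\Pr\Bigl(\bigl\|\textstyle\sum X_j\bigr\|\ge t\Bigr)\le2d\exp\bigl(-t^2/(8\|\textstyle\sum A_j^2\|)\bigr).$$
A union bound therefore gives $\|M\|\le\sqrt{\Delta n}\log^2n=O(m/\log^2n)$ for all $B$ and all such partitions, w.h.p.

Put $\tilde{\mathbb E}'f=\tilde{\mathbb E}[x_Bf]/\tilde{\mathbb E}x_B$ and $X=\sum_{u'\in\mathcal C}x_{u'}$. Entries of $M$ on valid pairs are at least $p$, so
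$$p\,\tilde{\mathbb E}'[X^2-X]\le\tilde{\mathbb E}'[x^{\mathsf T}Mx]\le\|M\|\,\tilde{\mathbb E}'X .$$
Since $(\tilde{\mathbb E}'X)^2\le\tilde{\mathbb E}'X^2$, we get $\tilde{\mathbb E}'X=O(m/\log^2n)$.

The sum of the variables on a line is idempotent, so each line has mass at most one. Sites involving $Z$ thus have total mass at most $4s$. All other false sites of positive mass lie in one of $2\lceil\log_2n\rceil$ sets $\mathcal C$. The total false mass is therefore $o(m)$. But the rows in $R$ carry false mass at least $pm/2$, a contradiction. ∎

### B. Construction for the Converse Theorem

We now work in the null model. Choose a small constant $c_1>0$, and put $\tau=\lfloor c_1\log q\rfloor$ and $c=c_1/200$. Condition (2) gives
$$\log q\ge\sqrt{\log n},\qquad q^\tau\ge n^{100k},\qquad k\le\tau/100 .\tag{3}$$
For small enough $c_1$, each factor of the form $e^{O(\tau)}(\log n)^{O(1)}$ below is at most $q^{1/100}$.

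For a pair $e=\{(i,a),(j,b)\}$ in a matching, set $\chi_e=\bar H_{ij}\bar G_{ab}$. Then $1+\chi_e$ equals $1/p$ if both pairs are edges, $1/(1-p)$ if neither is, and $0$ otherwise. Define
$$\chi_F=\prod_{e\in F}\chi_e,\qquad W_S=\prod_{e\in\binom S2}(1+\chi_e),\qquad \nu(S)=n^{-|S|}W_S,$$
with $W_S=0$ if $S$ is not a matching. The weight $\nu$ vanishes exactly on invalid sets. On valid sets it depends only on the rows and is at least $n^{-|S|}$.

Let $S$ be valid with $|S|<2k$, and let $i$ be an unused row. Each unused column extends $S$ in row $i$ independently, with a common probability of at least $p^{2k}\ge n^{-0.01}$. By a Chernoff bound, with probability at least $1-e^{-n^{0.4}}$, all such $S,i$ satisfy
$$\frac{\nu(S\cup\{(i,a)\})}{\nu(S)}\le n^{-0.99},\qquad \Bigl|\sum_a\frac{\nu(S\cup\{(i,a)\})}{\nu(S)}-1\Bigr|\le n^{-1/4}.\tag{4}$$
We assume (4) and $\|\bar G\|=O(\sqrt n)$ from now on.

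For $|B|\le2k$, define
$$\Lambda(x_B)=\sum_{(V,F)}\frac{\chi_F}{(n)_{|V|}},\qquad \Lambda_z(x_B)=\sum_{(V,F)}z^{|V|}\chi_F .\tag{5}$$
Both sums run over graphs whose vertex set $V\supseteq B$ is a matching of size at most $\tau$, with no isolated vertex outside $B$. Extend the functionals linearly, using $x_u^2=x_u$. Summing over edges inside $B$ produces the factor $W_B$, so both vanish on invalid sets.

The functional $\Lambda$ nearly satisfies the row constraints, and the following lemma corrects it. We use $\Lambda_z$, whose coefficients are multiplicative, to prove positivity.

**Lemma 5.** *Except with probability $n^{-21k}$, there is a functional $\Lambda'$ that annihilates all multiples of the equations (1) up to degree $2k$ and satisfies $|\Lambda'(x_B)-\Lambda(x_B)|\le n^{-10k}$ for all $|B|\le2k$.*

*Proof.* See Appendix A. ∎

### C. Ribbons and Their Norms

A *ribbon from $A$ to $B$* is a graph $\rho=(V,F)$ on a matching $V$, with sets $A,B\subseteq V$ of size at most $k$, such that no vertex outside $A\cup B$ is isolated. Its size is $|V|$, and $\chi_\rho=\chi_F$. For $X\subseteq V$ with neighborhood $N(X)$, put
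$$\partial X=(A\cup N(X))\setminus X.$$
A set $U$ is *linked* to $Y$ if there are $|U|$ vertex-disjoint paths from $U$ to $Y$. A single vertex counts as a path. We need three kinds of ribbon.

- A ribbon is *middle* if $|A|=|B|$ and $A$ is linked to $B$.
- A ribbon is *left* if its *body* $X_\rho=V\setminus B$ meets every edge, $\partial X_\rho=B$, and $|\partial X|>|B|$ for all $X\subsetneq X_\rho$.
- For a set $T$ of lines, a left ribbon is *$T$-tight* if $T\subseteq\ell(X_\rho)$ and $A$ is linked to $B\cup\{u\in X_\rho:u\text{ lies on a line of }T\}$.

**Lemma 6.**

*(a) In a left ribbon from $A$ to $S$, the set $S$ is linked to $A$. Moreover, $|S|<|A|$ unless the body is empty.*

*(b) Taking unions is a bijection onto the ribbons from $A$ to $B$ from the following triples $(\sigma,\mu,\sigma')$. The ribbon $\sigma$ is left from $A$ to some $S$, the ribbon $\sigma'$ is left from $B$ to some $S'$, and $\mu$ is middle from $S$ to $S'$. The sets $\ell(X_\sigma)$, $\ell(V_\mu)$, $\ell(X_{\sigma'})$ are disjoint.*

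*(c) Taking unions is a bijection onto the left ribbons from $A$ to $S$ whose body uses every line of $T$ from the following pairs $(\sigma,\gamma)$. The ribbon $\sigma$ is left from $A$ to some $U$, the ribbon $\gamma$ is $T$-tight from $U$ to $S$, and $\ell(X_\sigma)\cap\ell(V_\gamma\setminus U)=\emptyset$.*

*(d) The vertex sets of these factors do not depend on edges inside either end set. Neither do the three properties above, except that a left ribbon has no edge inside its terminal set.*

*Proof.* See Appendix B. ∎

We work with vectors $y(S,T)$. Here $S$ is valid, $|S|\le k$, and $T$ is a set of at most $2\tau$ lines disjoint from $\ell(S)$. The inner product is
$$\langle y,y'\rangle=\sum_{S,T}\nu(S)\,y(S,T)\,y'(S,T).$$
A function of $S$ alone is viewed as a vector supported on $T=\emptyset$.

A *marked ribbon* is a ribbon from $A$ to $B$ of size at most $3\tau$, together with sets $T,T'$ of at most $2\tau$ lines and a set $D\subseteq A\setminus B$. We require that
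$$T\cap\ell(A)=\emptyset,\qquad T'\cap\ell(B)=\emptyset,\qquad T\setminus\ell(V)=T'\setminus\ell(V),$$
and that $T'$ contains all rows and no columns of $D$.

The sites in $(A\cap B)\cup D$ are *pinned*, and the others are *free*. Let $v,\alpha,\beta$ count the free sites in $V,A,B$. Let $r$ be the largest number of disjoint paths of free sites that start in $A$ and end in $B$ or on a row of $T'$. Define $r'$ in the same way with columns. Set
$$w=q^{-(v-r)/2}\,n^{(\alpha+\beta-r-r')/2}.\tag{6}$$
Substituting lower bounds for $r,r'$ can only increase $w$.

A coefficient function $\kappa$ on marked ribbons is *regular* if it is unchanged by permuting rows, permuting columns, and changing edges inside $A$ or inside $B$.

**Lemma 7.** *Except with probability $e^{-\log^3n}$, the following holds for every $\theta>0$ and every regular $\kappa$. If $v\ge1$ and $|\kappa|w\le\theta q^{-v/4}$ on the support of $\kappa$, then all vectors $y,y'$ satisfy*
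$$\Bigl|\sum_\rho\kappa(\rho)\,n^{-|V|}\chi_\rho\;y(A,T)\,y'(B,T')\Bigr|\le\theta q^{-1/8}\|y\|\|y'\| .$$

*Proof.* See Appendix C. ∎

Terms with invalid $A$ or $B$ cancel when we sum over edges inside these sets. Values assigned to $y$ or $y'$ on invalid sets therefore never matter.

### D. Control of Collisions

Let $g=\sum_Ag(A)x_A$, where $A$ ranges over valid sets of size at most $k$. Fix $z$ with
$$|nz-1|\le n^{-1/2}\log^2n .\tag{7}$$
Define the vector $y=y^z$ by
$$y(S,T)=\sum_Ag(A)\sum_\sigma z^{|X_\sigma|}\chi_\sigma ,\tag{8}$$
where $\sigma$ runs over left ribbons from $A$ to $S$ of size at most $\tau$ with $T\subseteq\ell(X_\sigma)$. The set $T$ records lines on which $\sigma$ collides with another ribbon. Split $y=y_0+y_+$ according to whether $T$ is empty.

For a function $h$ on valid sets and a nonempty set $T$ of rows, put
$$(\mathcal Ah)(S,T)=(nz)^{|T|}\sum_{D}\frac{\nu(S\cup D)}{\nu(S)}\,h(S\cup D),$$
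where $D$ ranges over matchings with row set $T$. Set $(\mathcal Ah)(S,T)=0$ for all other $T$ and when $|S|+|T|>k$. Cauchy–Schwarz and (4) give $\|\mathcal A\|\le2^{k+1}$.

The next lemma expresses $\Lambda_z(g^2)$ as a signed sum of squares. It also shows that the part $y_+$, which contains all the negative squares, is essentially an average of $y_0$.

**Lemma 8.** *On the event of Lemma 7, every $g$ and every $z$ in (7) satisfy the following, with $\delta=3q^{-1/8}$:*
$$\|g\|\le2n^{k/2}\|y_0\|,\tag{9}$$
$$\Bigl|\Lambda_z(g^2)-\sum_{S,T}(-1)^{|T|}(nz)^{|S|}\nu(S)\,y(S,T)^2\Bigr|\le\delta\|y\|^2,\tag{10}$$
$$\|y_+-\mathcal Ay_0\|\le\delta\|y\|.\tag{11}$$

*Proof.* All powers of $nz$ below are $1+o(1)$. We take $D=\emptyset$ unless stated otherwise.

To bound a sum over left ribbons ending at $S$, pair it with a test vector and expand the factor $W_S$ of $\nu(S)$ over edges inside $S$. The result has the form in Lemma 7, with regular coefficients by Lemma 6(d).

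For truncation errors, note that a ribbon of size greater than $\tau$ has $v\ge\tau/2$. By (3),
$$w\le n^kq^{-v/2}\le n^{-11k}q^{-v/4}.\tag{12}$$

*Proof of (9).* Write $y_0=g+\mathcal Ng$, where $\mathcal N$ collects the left ribbons with nonempty body. For these, Lemma 6(a) gives $r,r'\ge\beta$ and $v\ge\alpha+\beta>2\beta$. Hence
$$w\le q^{-v/4}n^{(|A|-|S|)/2}.$$
Let $J$ multiply the coordinate $S$ by $n^{|S|/2}$. Lemma 7 gives $\|J\mathcal NJ^{-1}\|\le1/2$. Thus $\|Jg\|\le2\|Jy_0\|$, which implies (9).

*Proof of (10).* By (5), $\Lambda_z(g^2)$ is the sum of $g(A)g(B)z^{|V|}\chi_\rho$ over ribbons of size at most $\tau$. Factor each ribbon by Lemma 6(b). By inclusion–exclusion, the indicator of the disjointness condition there equals
$$\sum_{T_0,T_1,T_2}(-1)^{|T_0|+|T_1|+|T_2|}\,\mathbf 1\{T_0\cup T_1\subseteq\ell(X_\sigma)\}\,\mathbf 1\{T_0\cup T_2\subseteq\ell(X_{\sigma'})\}.$$
Here $T_1\subseteq\ell(V_\mu\setminus S)$, $T_2\subseteq\ell(V_\mu\setminus S')$, and $T_0$ avoids $\ell(V_\mu)$. Therefore $\Lambda_z(g^2)$ equals
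$$\sum_{\mu:\,|V_\mu|\le\tau}z^{|V_\mu|}\chi_\mu\sum_{T_0,T_1,T_2}(-1)^{|T_0|+|T_1|+|T_2|}\,y(S,T_0\cup T_1)\,y(S',T_0\cup T_2),\tag{13}$$
minus the contribution of ribbons of size greater than $\tau$ whose three factors each have size at most $\tau$. By (12), Lemma 7 and (9), that contribution is at most $q^{-1/8}\|y\|^2$ in absolute value.

The terms of (13) with $V_\mu=S=S'$ give the signed sum in (10). Every other middle ribbon has $v\ge1$, $r=r'=\alpha=\beta$ and $v\ge2\alpha$. So $w\le q^{-v/4}$, and Lemma 7 bounds their total by $2q^{-1/8}\|y\|^2$.

*Proof of (11).* Let $T'\ne\emptyset$. Apply Lemma 6(c) to (8), and expand its disjointness condition by inclusion–exclusion. This gives
$$y(S,T')=\sum_\gamma z^{|X_\gamma|}\chi_\gamma\sum_{T\subseteq\ell(V_\gamma\setminus U)}(-1)^{|T|}\,y(U,T)\;-\;\mathrm{err}(S,T').\tag{14}$$
Here $\gamma$ runs over $T'$-tight ribbons of size at most $\tau$ from any $U$ to $S$. The error consists of ribbons of size greater than $\tau$ whose two factors each have size at most $\tau$. As before, $\|\mathrm{err}\|\le q^{-1/8}\|y\|$.

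Fix $\gamma$. The vertex sets that are linked to $U$ are the independent sets of a matroid [15]. By Lemma 6(a), $S$ is independent. By tightness and matroid augmentation, there are $|U|$ disjoint paths starting in $U$ whose ends include all of $S$ and otherwise lie on lines of $T'$. Each site of $U\cap S$ is a path by itself.

Let $D$ consist of the single-site paths outside $S$ whose column is not in $T'$. Their rows are in $T'$. If different path systems give different sets $D$, divide the coefficient equally among these sets. The coefficient remains regular, since no path uses an edge inside $U$ or inside $S$.

Exactly $\alpha$ of the paths consist of free sites. Count the $\beta$ of them that end in $S$ toward both $r$ and $r'$. Count each other one toward $r'$ if its last column is in $T'$, and toward $r$ otherwise. This gives lower bounds $r_0\le r$ and $r_0'\le r'$ with
$$r_0+r_0'=\alpha+\beta .$$
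Every path counted by $r_0$ has at least two sites, so $r_0\le v/2$. By (6), $w\le q^{-v/4}$.

Lemma 7 now bounds the terms of (14) with $v\ge1$ by $2q^{-1/8}\|y\|$ in norm. The terms with $v=0$ are those with $V_\gamma=U=S\cup D$, $T=\emptyset$, and $T'$ equal to the row set of $D$. Summing over their edges gives exactly $\mathcal Ay_0$. ∎

### E. Proof of Converse Theorem for Refutation

Call a function $h$ on valid sets *centered* if
$$\sum_ah(S\cup\{(i,a)\})=0$$
for every valid $S$ with $|S|<k$ and every unused row $i$. The sum is over valid extensions. Since $\nu$ is constant on valid sets with given rows, a centered $h$ has $\mathcal Ah=0$ for every $z$.

*Step 1: reduction to centered vectors.* To prove $\Lambda'(g^2)\ge0$, we may discard invalid monomials from $g$. We may also add any linear combination of the polynomials
$$f_{S,i}=\sum_{a:\,S\cup\{(i,a)\}\text{ valid}}x_{S\cup\{(i,a)\}}-x_S ,$$
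because $\Lambda'$ satisfies (1) exactly.

By Lemma 6(a), $y_0(S)$ equals $g(S)$ plus terms involving only larger sets. Being centered at size $j$ means being orthogonal, in the unweighted inner product, to the degree-$j$ parts of all $f_{S,i}$ with $|S|=j-1$. Subtracting orthogonal projections for $j=k,k-1,\dots,1$ in turn, we may assume that
$$h:=y_0^{1/n}\quad\text{is centered.}$$

*Step 2: positivity of $\Lambda_z$.* By (11), $\|y_+^z\|\le2^{k+2}\|y_0^z\|$ throughout (7). Each site of a body uses one row, so differentiating (8) gives
$$z\frac{d}{dz}y_0^z(S)=\sum_{i\in[m]}y^z(S,\{i\}).$$
This vector has norm at most $\sqrt m\,\|y_+^z\|\le2^{k+2}\sqrt m\,\|y_0^z\|$. Grönwall's inequality yields
$$\|y_0^z-h\|\le\bigl(\exp(2^{k+3}q^{-1/2}\log^2n)-1\bigr)\|h\|\le q^{-1/3}\|h\| .$$
Since $\mathcal Ah=0$, we have $\|\mathcal Ay_0^z\|=o(\|h\|)$. Then (11) gives $\|y_+^z\|=o(\|h\|)$, and (10) gives
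$$\Lambda_z(g^2)\ge\tfrac12\|h\|^2\qquad\text{for all $z$ satisfying (7).}\tag{15}$$

*Step 3: averaging over $z$.* Let $Z$ have the Gamma distribution with shape $n+1$ and scale one. Then $\mathbb EZ^{-j}=1/(n)_j$ for $j\le n$, so $\Lambda=\mathbb E\Lambda_{1/Z}$.

The value $z=1/Z$ violates (7) with probability $e^{-\Omega(\log^4n)}$. In (5) we have $\sum|\chi_F|\le e^{O(\log^2n)}$, and $\mathbb EZ^{-2j}\le1$ for $j\le\tau$. By Cauchy–Schwarz, these values of $z$ contribute at most $n^{-10k}$ to each $\Lambda(x_B)$.

Also, by Cauchy–Schwarz and (9),
$$\Bigl(\sum_A|g(A)|\Bigr)^2\le2n^{3k}\|g\|^2\le8n^{4k}\|h\|^2 .$$
Combining this with (15) and Lemma 5 gives
$$\Lambda'(g^2)\ge\bigl(\tfrac13-16n^{-6k}\bigr)\|h\|^2\ge0 .$$

*Step 4: normalization.* Let $S$ be valid with $|S|\le k$. The terms of $\Lambda(x_S)$ with $V=S$ sum to $W_S/(n)_{|S|}\ge\nu(S)$. The others are ribbons from $S$ to $S$ with $w=q^{-v/2}$. Lemma 7, applied to the indicator vector of $S$, bounds their sum by $2q^{-1/8}\nu(S)$.

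Since $\nu(S)\ge n^{-k}$, we get $\Lambda'(x_S)>0$. In particular $\Lambda'(1)>0$, and $\Lambda'/\Lambda'(1)$ is the required solution. The failure probabilities sum to at most $n^{-20k}$. This proves Theorem 2. ∎

### F. Converse for Recovery and Tight Thresholds

*Proof of Theorem 3.* Condition on $\mathcal S$ and $\pi$. Let $B$ be the set of true sites with rows in $L$, and obtain $G'$ from $G$ by deleting $\mathcal S\setminus\pi^{-1}(L)$.

Relative to the null model with the same graph sizes, $(G',H)$ has density $W_B\le p^{-k^2}\le n^k$. So Theorem 2 gives, w.h.p., a level-$2k$ solution for $(G',H)$ with $\tilde{\mathbb E}x_B>0$. The functional $f\mapsto\tilde{\mathbb E}[x_Bf]/\tilde{\mathbb E}x_B$ is a level-$k$ solution that agrees with the seeds. Extend it by zero on the deleted columns. ∎

*Proof of Theorem 4.* Theorems 2 and 3 give the lower bounds, since $\log q\ge\varepsilon\log n$. Theorem 1 gives the upper bounds for recovery.

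For refutation, apply Theorem 1 with $n+m$ host vertices. The pair $(G-\mathcal S,H)$ has law $\mathcal G_0(n,m,p)$. A solution for it would extend by zero to a solution that avoids $\mathcal S$, contradicting Theorem 1. ∎

## V. Conclusion and Future Research Direction

At constant edge density, the SoS level needed for exact subgraph alignment is $\Theta(\log n)$ for all pattern sizes from a large multiple of $\log n$ to $n^{1-\varepsilon}$. For this hierarchy, the problem stays hard far beyond the size $\sqrt n$ at which planted clique becomes easy.

Our bounds do not match when $m=n^{1-o(1)}$. We expect the correct level there to be $\Theta(\log(n/m))$ as $n/m\to\infty$; the loss in (2) comes from truncating (5). Two other directions are to extend the construction to vanishing $p$, and to derive hardness beyond $\sqrt n$ by a reduction from planted clique.

## Appendix A: Proof of Lemma 5

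*The error in the row constraints.* Fix a valid $B$ with $|B|<2k$ and an unused row $i$. Compare $\sum_a\Lambda(x_Bx_{(i,a)})$ with $\Lambda(x_B)$.

The terms of the first expression in which $(i,a)$ is not isolated are exactly the terms of the second that use row $i$. A graph of size $j<\tau$ that avoids row $i$ can receive an isolated site $(i,a)$ in $n-j$ ways, and $(n-j)/(n)_{j+1}=1/(n)_j$. The difference is therefore
$$-\frac1{(n)_\tau}\sum_{|V|=\tau,\ i\notin\ell(V)}\chi_F .$$

This expression is defined for every matching $B$. Each $\chi_F$ has second moment one. Two of them are orthogonal unless their graphs have the same projections to rows and to columns, and at most $\tau!$ graphs share both projections. The second moment of the difference is thus at most
$$\tau!\,2^{\tau^2}(mn)^\tau/(n)_\tau^2\le q^{-\tau/2}.$$
There are at most $n^{4k}$ pairs $(B,i)$. By Markov's inequality and (3), except with probability $n^{-21k}$, all differences are at most $q^{-\tau/8}\le n^{-12k}$ in absolute value.

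*Correcting the error.* Norms in the rest of this appendix are unweighted. Let $\Omega_I$ be the set of valid matchings with row set $I$, and put $\eta=n^{-1/4}$. Keep $\Lambda'(1)=\Lambda(1)$, and define $\Lambda'$ on $\Omega_I$ by induction on $|I|\le2k$.

Start with $\xi(B)=\Lambda(x_B)$ on $\Omega_I$. For $i\in I$, define the residual on $\Omega_{I\setminus\{i\}}$ by
$$e_i(S)=\Lambda'(x_S)-\sum_a\xi(S\cup\{(i,a)\}).$$
By induction, $e_i$ and $e_j$ have the same marginal on $\Omega_{I\setminus\{i,j\}}$, whatever $\xi$ is.

A *step at $i$* adds $e_i(S)\,\nu(S\cup\{(i,a)\})/\nu(S)$ to each value $\xi(S\cup\{(i,a)\})$. By (4), this changes $\xi$ by at most $\|e_i\|$ in norm and multiplies $\|e_i\|$ by at most $\eta$.

For $j\ne i$ and $S\in\Omega_{I\setminus\{i,j\}}$, the step decreases $e_j(S\cup\{(i,a)\})$ by
$$\frac{\nu(S\cup\{(i,a)\})}{\nu(S)}\sum_b\bigl(1-\mathbf 1\{a=b\}+\bar H_{ij}\bar G_{ab}\bigr)\,e_i(S\cup\{(j,b)\}).$$
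By (4) and the equality of marginals, the term $1$ contributes an average of $e_j$ times a factor at most $1+\eta$. Its norm is at most $2\|e_j\|$. The other terms have norm $O(n^{-0.49})\|e_i\|\le\eta\|e_i\|$. So the new norm of $e_j$ is at most $3\|e_j\|+\eta\|e_i\|$.

Take one step at each $i\in I$, starting with largest residual norm $M$. After $t$ steps, all residuals have norm at most $4^tM$, and those already treated have norm at most $4^t\eta M$. Since $4^{2k}\eta\le1/2$, a full pass at least halves $M$. Repeated passes converge to zero residuals and change $\xi$ by at most $16^kM$ in total. Use the limit to define $\Lambda'$ on $\Omega_I$.

Let $d_j$ be the largest norm of a correction with $|I|=j$. Then $d_0=0$ and
$$d_j\le16^k\bigl(n^k\cdot n^{-12k}+d_{j-1}\bigr),$$
so $d_j\le n^{-10k}$ for $j\le2k$. Finally, set $\Lambda'=0$ on invalid sets. The row constraints for rows already used by a monomial then hold automatically. ∎

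## Appendix B: Proof of Lemma 6

Fix a graph on $V$ and sets $A,Y\subseteq V$. The function
$$f(X)=|\partial X|=|A\cup X\cup N(X)|-|X|,\qquad X\subseteq V\setminus Y,$$
is submodular.

Each set $\partial X$ meets every $A$–$Y$ path. Conversely, a set $U$ meeting all these paths contains $\partial X$, where $X$ is the set reachable from $A\setminus U$ without entering $U$. By Menger's theorem, $\min f$ is the largest number of disjoint $A$–$Y$ paths. Taking $Y=S$, and noting that $f(\emptyset)=|A|$, proves (a).

Each $X\subseteq V\setminus Y$ splits the graph into two parts that share $U=\partial X$. The part $\sigma$ has vertex set $X\cup U$ and the edges meeting $X$. The part $\gamma$ is induced on $V\setminus X$. With $U$ as the initial set of $\gamma$, we have
$$\partial_\gamma Z=\partial(X\cup Z).\tag{16}$$
Thus $\sigma$ is left exactly when $f(X')>f(X)$ for all $X'\subsetneq X$. This condition already excludes isolated vertices outside $A$. By (16), $U$ is linked to $Y$ in $\gamma$ exactly when $f(X')\ge f(X)$ for all $X'\supseteq X$.

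An inclusion-minimal minimizer of $f$ has both properties. If $X$ has both, then every $Z$ satisfies
$$f(Z)\ge f(Z\cap X)+f(Z\cup X)-f(X)\ge f(X),\tag{17}$$
with equality throughout only if $Z\supseteq X$. Hence exactly one splitting has both properties.

For (b), split with $Y=B$. Then split the remainder from $B$, with $Y=S$. Since $S$ is linked to $B$, the second minimum equals $|S|$, and what remains is a middle ribbon. Conversely, in the union of a triple, paths in $\mu$ and $\sigma'$ concatenate to link $S$ to $B$. Uniqueness of the two splittings recovers the triple.

For (c), let $Y$ consist of $S$ and the sites on lines of $T$. It remains to show that, when $\sigma$ is left, the union is left if and only if $\gamma$ is. The forward direction follows from (16).

For the reverse direction, let $Z\subsetneq X_\sigma\cup X_\gamma$. Then $f(Z\cap X_\sigma)\ge f(X_\sigma)$ and $f(Z\cup X_\sigma)\ge|S|$, and at least one of these inequalities is strict. Submodularity gives $f(Z)>|S|$.

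For (d), the set $\partial X$ is unaffected by edges inside the initial set and by edges that avoid $X$. All the splittings and linkage conditions above are determined by these sets. ∎

## Appendix C: Proof of Lemma 7

*A trace estimate.* Consider a graph $F$ with $v\ge1$ free vertices and some pinned vertices, in which every edge meets a free vertex. Let $I,I'$ be sets of free vertices joined by $r$ disjoint paths of free vertices. Assume that no free vertex outside $I\cup I'$ is isolated.

Give the pinned vertices distinct fixed labels. Let $\varphi$ range over injective labelings of the free vertices from a set of at most $N\le n$ other labels. For $Y=\bar G$ or $Y=\bar H$, define the matrix
$$M(\psi,\psi')=\sum_{\varphi:\ \varphi|_I=\psi,\ \varphi|_{I'}=\psi'}\ \prod_{\{u,u'\}\in F}Y_{\varphi(u)\varphi(u')} .$$
Put $t=\lceil\log^3n\rceil$. We claim that, except with probability $e^{-2t}$,
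$$\|M\|\le(12tv)^v\,p^{-|F|/2}\,N^{(v-r)/2}.\tag{18}$$

Color the available labels independently and uniformly by the free vertices. Let $M'$ keep only the labelings that respect the colors. Then $M$ is $v^v$ times the average of $M'$ over colorings.

Fix a coloring and expand $\mathbb E\operatorname{tr}(M'M'^{\mathsf T})^t$ over $2t$ labeled copies of $F$. A term vanishes unless every pair of labels that it uses occurs at least twice. Because of the colors, these occurrences must come from the same edge of $F$.

The copies of a path with $j$ edges form a closed walk of length $2tj$. In a nonzero term, this walk has at most $tj$ distinct edges and hence at most $tj+1$ labels.

A free vertex outside the paths receives at most $t$ labels. If it lies in $I\cup I'$, consecutive copies share its label in pairs. Otherwise an incident edge forces each of its labels to repeat.

So a nonzero term uses at most $t(v-r)+r$ free labels. There are at most $(2t)^{2tv}$ equality patterns, and each term is at most $p^{-t|F|}$ in absolute value. Minkowski's inequality gives
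$$(\mathbb E\|M\|^{2t})^{1/2t}\le(2tv)^v\,p^{-|F|/2}\,N^{(v-r)/2+r/2t}.$$
Markov's inequality proves (18). We use it below for $e^{O(\log^2n)}$ matrices, none depending on $\kappa$. All these bounds hold together except with probability $e^{-\log^3n}$.

*Fixing the pinned data.* In the sum of Lemma 7, first sum over edges inside $A$ and inside $B$. This restricts the sum to valid $A,B$ and replaces those edges by the factor $W_AW_B/W_P$, where $P=A\cap B$.

Now fix $P$, $D$ and $T_0=T\setminus\ell(V)$, and number the free sites. Describe a marked ribbon by its *shape* and its *placement*. The shape lists the remaining edges and the memberships of free sites and their lines in $A,B,T,T'$. The placement assigns rows and columns to the free sites, avoiding $\ell(P\cup D)\cup T_0$.

There are $e^{O(\tau v)}$ shapes with $v$ free sites. Each ribbon is described $v!$ times, and $\kappa$ is constant on each shape.

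For one shape, index matrix rows by the labels of the free lines in $\ell(A)\cup T$, and matrix columns by those in $\ell(B)\cup T'$. The rows and columns of a placement are chosen separately. So the matrix that sums $\chi_F$ over placements is the tensor product of two matrices of the form $M$, one for $\bar H$ and one for $\bar G$. By (18), its norm is at most
$$K^v\,m^{(v-r)/2}\,n^{(v-r')/2}.$$
Here and below, $K$ denotes a factor $e^{O(\tau)}(\log n)^{O(1)}$. Each pair $(A,T)$ or $(B,T')$ corresponds to at most $(v!)^2$ matrix indices.

The remaining weight factors as
$$n^{-|V|}\frac{W_AW_B}{W_P}=n^{-v+(\alpha+\beta)/2}\sqrt{\nu(A)}\,\sqrt{\frac{\nu(B)\,\nu(P\cup D)}{\nu(P)}}\,\sqrt{\frac{W_A}{W_{P\cup D}}}\,\sqrt{\frac{W_B}{W_P}} .$$
The last two roots are diagonal scalings of size at most $p^{-kv}$. Also,
$$n^{-v+(\alpha+\beta)/2}\,m^{(v-r)/2}\,n^{(v-r')/2}=w.$$
Hence the terms with given $P,D,T_0,v$ sum, in absolute value, to at most
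$$\theta K^vq^{-v/4}\Bigl(\sum_{\substack{A\supseteq P\cup D\\T\supseteq T_0}}\nu(A)\,y(A,T)^2\Bigr)^{1/2}\Bigl(\frac{\nu(P\cup D)}{\nu(P)}\sum_{\substack{B\supseteq P\\T'\supseteq T_0\cup\mathrm{rows}(D)}}\nu(B)\,y'(B,T')^2\Bigr)^{1/2}.$$

*Summing over the pinned data.* Apply Cauchy–Schwarz over $(P,D,T_0)$. In the first bracket, each pair $(A,T)$ occurs $e^{O(\tau)}$ times. In the second, each pair $(B,T')$ allows $e^{O(\tau)}$ choices of $P$, $T_0$ and the rows of $D$. For each such choice, (4) gives
$$\sum_D\frac{\nu(P\cup D)}{\nu(P)}\le(1+n^{-1/4})^k\le2 .$$
Since $v\ge1$, these factors can be absorbed into $K\le q^{1/100}$. The total is at most
$$\theta\sum_{v\ge1}(Kq^{-1/4})^v\,\|y\|\|y'\|\le\theta q^{-1/8}\|y\|\|y'\|.\qquad∎$$
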